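# Exact Mixing in an Unknown Markov Chain in Cover Time plus O(Hitting Time)

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be a finite irreducible Markov chain whose number of states is known but whose transition probabilities are not. Lovász and Winkler showed that an observer can stop such a chain exactly at its stationary distribution in $O(h^3\log h)$ expected steps, where $h$ is the maximum hitting time. Propp and Wilson obtained an exact sample within 15 cover times. Any such procedure must visit every state.

We show that one cover time suffices, up to an additive $O(h)$. From any starting state $s$, our rule has mean length at most $\mathrm{Cov}(s)+cD(s)$. Here $\mathrm{Cov}(s)$ is the expected cover time from $s$, $D(s)\le 2h$ is the mean commute time between $s$ and a stationary random state, and $c$ is an absolute constant.

The rule is therefore asymptotically optimal whenever the hitting time is of smaller order than the cover time. We also give chains of this kind on which an additive term of order $h$ is unavoidable.

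## 1 Introduction

Suppose we watch one trajectory of an irreducible Markov chain, knowing only its number $n$ of states, and wish to stop it at a state having exactly the stationary distribution $\pi$. Asmussen, Glynn and Thorisson [3] discovered that exact sampling is possible under these conditions. Lovász and Winkler [6, Theorem 8.1] (see also [7]) gave an efficient stopping rule, of mean length $O(h^3\log h)$. They also observed that no such rule can stop before it has seen all the states.

Propp and Wilson [8] came within a constant factor of this lower bound. Their algorithm, based on coupling from the past, produces an exact sample in at most $15\,t_{\rm cov}$ expected steps, where $t_{\rm cov}$ is the expected cover time from the worst starting state. This is the best earlier bound we know for a single observed trajectory. The faster cycle-popping algorithm of [8] needs to reset the chain to states of its choice. Crank and Fill [4] later showed that exact sampling from one trajectory cannot be made interruptible.

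In this paper we remove the constant factor. We describe a rule $\Gamma$ which achieves $\pi$ exactly in every irreducible $n$-state chain and satisfies, from every starting state $s$,

$$\mathrm{Cov}(s)\ \le\ \mathrm E\Gamma\ \le\ \mathrm{Cov}(s)+O(h).$$

Neither reversibility nor aperiodicity is assumed, and the rule is given no bound on any time parameter. Theorem 6.3 is somewhat more precise, with a mean commute time in place of $h$. In Section 7 we show that $O(h)$ cannot in general be replaced by $o(h)$.

It follows that the least possible mean length is $(1+o(1))\,t_{\rm cov}$ whenever $h=o(t_{\rm cov})$. This condition holds for random walks on complete graphs, bounded-degree expanders, hypercubes, and tori of dimension at least two (see [2]). When $h$ and $t_{\rm cov}$ have the same order, as on a path, our bound has the same order as that of [8], and we do not claim a better constant.

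Like the rule of Lovász and Winkler, ours repeats an experiment at growing time scales until it succeeds, and then walks to the state selected. Like the methods of [3], it uses the regenerative structure of the chain. The difficulty is that a successful experiment must cover the state space, and we can afford to do so only once. We therefore design an experiment whose failures tend to be noticed early. To make it exact, we transplant the beginning of one excursion into another, an operation we call *grafting*.

The rule is constructed in Sections 3 and 4, and its mean length is bounded in Sections 5 and 6.

## 2 Notation and Preliminaries

Throughout, $M=\{p_{ij}\}$ is an irreducible discrete-time chain on a set $S$ of $n\ge2$ states, started at $s$. As in [6], a stopping rule may use independent randomization.

**Definition.** A stopping rule is *universal* if it does not depend on $M$ and, for every irreducible $M$ on $S$ and every $s$, it stops almost surely at a state with distribution $\pi$.

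Let $H(i,j)$ be the expected hitting time from $i$ to $j$, with $H(i,i)=0$. Put $H(\sigma,j)=\sum_i\sigma_iH(i,j)$ and $h=\max_{i,j}H(i,j)$. Let $\mathrm{Cov}(s)$ be the expected time to visit all states from $s$, and let $t_{\rm cov}=\max_s\mathrm{Cov}(s)$. All constants implied by $O(\cdot)$ are absolute.

We use three standard identities; see [2, Chapter 2]. The first is the random target identity, which says that $K=\sum_j\pi_jH(i,j)$ does not depend on $i$. Our additive term is

$$D=D(s)=\sum_j\pi_j\bigl(H(s,j)+H(j,s)\bigr)=K+H(\pi,s).$$

Thus $K\le D\le2h$ and $\sum_s\pi_sD(s)=2K$.

Second, a walk started at $x\ne s$ visits $x$ a geometric number of times before hitting $s$, with mean

$$G_x=\pi_x\bigl(H(x,s)+H(s,x)\bigr).$$

Consequently

$$\sum_{x\ne s}G_x=D. \tag{1}$$

In particular $D\ge1$. From any start, the expected number of visits to $x$ before hitting $s$ is at most $G_x$. Hence $H(y,s)\le D$ for every $y$.

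An *excursion* is a walk from $s$ up to its first return to $s$. We denote its length by $R\ge1$. A *stem* is a walk $f$ which starts at $s$ and does not return there. We write $|f|\ge0$ for its length and $\Pr(f)$ for the product of its transition probabilities. Let $F_i$ be the set of stems ending at $i$; thus $F_s$ contains only the stem of length zero. Put $\nu(f)=\pi_s\Pr(f)$. The third identity says that an excursion makes $\pi_i/\pi_s$ exits from $i$ on average, that is,

$$\nu(F_i)=\pi_i. \tag{2}$$

So $\nu$ is a probability distribution on stems. Let $A$ be the length of a stem chosen from $\nu$, and for integers $t\ge0$ set

$$a(t)=\Pr(A<t)=\pi_s\sum_{u=0}^{t-1}\Pr(R>u)=\pi_s\,\mathrm E\min(R,t).$$

This function is nondecreasing and concave, with $a(0)=0$, $a(1)=\pi_s$ and limit $1$.

**Lemma 2.1** *For integers $t\ge1$ we have $\mathrm E(R-t)^+\le D\Pr(R>t)$ and $1-a(t)\le e^{-t/(2D)}$. Moreover, $\mathrm EA\le2D$.*

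*Proof.* The first inequality follows from the Markov property at time $t$ and $H(y,s)\le D$. It gives $\mathrm ER\le1+D\le2D$. Hence for all $t\ge0$,

$$1-a(t)=\pi_s\mathrm E(R-t)^+\le2D\,\pi_s\Pr(R>t)=2D\bigl(a(t+1)-a(t)\bigr).$$

Iterating this gives the second assertion, and summing it over $t\ge1$ gives the third. □

## 3 Blocks and Probes

Fix a positive integer $L$, the *scale*, and write $\alpha=a(L)$. Give each excursion an independent *mark* $U$, uniform on $\{0,\dots,L-1\}$. Call the excursion *terminal* if $R>U$. This happens with probability $\mathrm E\min(R,L)/L=\alpha/(\pi_sL)$, and it always happens when $R\ge L$.

**Definition.** A *block* is a sequence of marked excursions of which the last, and only the last, is terminal. Its *height* $\|B\|$ is the length of its terminal excursion.

The trajectory splits into independent, identically distributed blocks. By Wald's identity, any nonnegative function $\psi$ of a marked excursion $w$ satisfies

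$$\mathrm E\sum_{w\in B}\psi(w)=\frac{\pi_sL}{\alpha}\,\mathrm E\psi(w). \tag{3}$$

In particular, the expected number of steps in a block is

$$\mu=L/\alpha\le L+2D, \tag{4}$$

where we used Lemma 2.1 and $1-e^{-y}\ge y/(1+y)$. From (3) and Lemma 2.1 we also get, for integers $t\ge L$,

$$\mathrm E(\|B\|-t)^+\le D\Pr(\|B\|>t). \tag{5}$$

Let $k\ge0$, and let $U$ be the mark of the terminal excursion of $B$. If $\|B\|>kL+U$, the *$k$-probe* of $B$ is the stem formed by the first $kL+U$ steps of that excursion. Otherwise the $k$-probe is undefined. The $0$-probe is always defined. By (3),

$$\Pr(\text{the $k$-probe of $B$ is }f)=\nu(f)/\alpha\qquad\text{if }\lfloor|f|/L\rfloor=k, \tag{6}$$

and no other stem can be a $k$-probe.

For $k\ge2$, call $B$ *$k$-long* if $\|B\|>kL$, and let $q_k$ be the probability of this event. By (3), $\alpha q_k=\pi_sL\Pr(R>kL)$, so

$$a((k+1)L)-a(kL)\ \le\ \alpha q_k\ \le\ a(kL)-a((k-1)L). \tag{7}$$

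Concavity gives $a(2L)\le2\alpha$. Summing the left inequality, we obtain

$$\sum_{j=2}^{k-1}q_j\ \ge\ \frac{a(kL)}{\alpha}-2. \tag{8}$$

## 4 Grafting and a Universal Rule

Let $\omega$ be an infinite sequence of marked excursions. Cut it into blocks and assign them the *levels* $2,3,4,\dots$ in order. A block at level $k$ is *long* if it is $k$-long. We call $\omega$ *good* if some initial segment of its blocks visits every state and contains no long block. Let $\gamma$ be the probability that a sequence of independent marked excursions is good.

For $i\ne s$, let $\phi_i(\omega)\in F_i$ be obtained by taking the first excursion of $\omega$ that visits $i$ and cutting it at its last visit to $i$. We use the same notation for a single block that visits $i$.

**Definition.** For $f\in F_i$, the *graft* $\omega[f]$ is obtained from $\omega$ by replacing $\phi_i(\omega)$ with $f$. The rest of that excursion, its mark, and all other excursions are unchanged.

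The blocks of $\omega[f]$ are determined afresh, since grafting may change whether the altered excursion is terminal.

**Lemma 4.1** *If $\omega$ consists of independent marked excursions and $i\ne s$, then*

$$\sum_{f\in F_i}\nu(f)\Pr\bigl(\omega[f]\text{ is good and }|\phi_i(\omega)|\ge L\bigr)=\gamma\,\nu\{f\in F_i:|f|\ge L\}.$$

*Proof.* An excursion visiting $i$ splits uniquely into a stem in $F_i$ and a walk from $i$ to $s$ whose interior avoids both states. Any two such pieces fit together, and their probabilities multiply. Thus $\phi_i(\omega)$ has distribution $\nu(\cdot\mid F_i)$ and is independent of everything that grafting leaves unchanged. If $f$ is chosen independently from the same distribution, then $(\phi_i(\omega),\omega[f])$ is therefore distributed as $(f,\omega)$. The identity follows on multiplying by $\nu(F_i)$. □

We now describe a *trial* at scale $L$. A trial reads whole blocks from the chain, so it begins and ends at $s$. It keeps a list of *accepted* blocks, initially empty. The *current level* is two more than the number of accepted blocks, and a block is judged long or not according to the current level.

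To *scan* is to read and accept blocks until one of two things happens. If the accepted blocks together visit every state, the scan is *complete*; this may be so before anything is read. If a long block is read first, that block is not accepted and the scan is *interrupted*.

The trial has five steps. It ends as soon as it fails or outputs a state.

1. Read a block $B_0$, without accepting it. Choose $m$ uniformly from $\{0,1,2\}$.

2. If $m\le1$, let $f$ be the $m$-probe of $B_0$. If $m=2$, scan. If this scan is complete, output the last state of the $0$-probe of $B_0$. If it is interrupted at level $k$, let $f$ be the $k$-probe of the interrupting block.

3. Fail if $f$ is undefined. Let $i$ be its last state, and fail if $i=s$ or if $i$ occurs in an accepted block. Otherwise read blocks until one of them, $B$, is long or visits $i$, and accept those before $B$. Fail if $B$ does not visit $i$.

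4. Fail if $|\phi_i(B)|<L$. Otherwise replace $\phi_i(B)$ by $f$, and discard the excursions of $B$ after the altered one. If the altered excursion is not terminal, read one more block and append it. In either case the result is a block. Fail if it is long, and otherwise accept it.

5. Scan. Output $i$ if the scan is complete, and otherwise fail.

By irreducibility, a trial ends almost surely.

**Theorem 4.2** *At any scale, a trial outputs each state $i$ with probability exactly $\gamma\pi_i/(3\alpha)$.*

*Proof.* The scan in Step 2 is independent of $B_0$. By (6), state $i$ is output in Step 2 with probability

$$\frac{\gamma}{3\alpha}\,\nu\{f\in F_i:|f|<L\}. \tag{9}$$

For $i=s$ this proves the theorem.

Now fix $i\ne s$ and $f\in F_i$, and put $k=\lfloor|f|/L\rfloor$. The trial can select $f$ only as the $k$-probe of one particular block, which we call the *donor*. The donor is $B_0$ if $k\le1$, and it is the $(k-1)$st block after $B_0$ if $k\ge2$.

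Let the chain run forever. Delete $B_0$ and the donor. In what remains, find the first excursion visiting $i$, and delete the later excursions of its block. Call the resulting sequence $\omega$. The last deletion is between two stopping times, so $\omega$ is a sequence of independent marked excursions. It is independent of the donor and of $m$.

We claim that the trial selects $f$ and outputs $i$ in Step 5 if and only if

$$m=\min(k,2),\qquad\text{the donor has $k$-probe }f,\qquad|\phi_i(\omega)|\ge L,\qquad\omega[f]\text{ is good}.$$

These conditions are necessary, because the accepted blocks of such a trial form an initial segment of the blocks of $\omega[f]$.

Conversely, suppose they hold. If $k\ge2$, the altered excursion of $\omega[f]$ has length greater than $kL$. It contains the first visit to $i$, so goodness forces its level to exceed $k$. Hence the blocks of $\omega$ at levels $2,\dots,k-1$ avoid $i$ and are not long. The scan in Step 2 accepts them, is still incomplete, and is interrupted by the donor. Thus $f$ is selected and passes the initial tests of Step 3. If $k\le1$, this is immediate. In both cases Steps 3–5 go on to construct the blocks of $\omega[f]$ in order, and the trial outputs $i$. This proves the claim.

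By (6), the event in the claim has probability

$$\frac{\nu(f)}{3\alpha}\Pr\bigl(\omega[f]\text{ is good and }|\phi_i(\omega)|\ge L\bigr).$$

Sum over $f\in F_i$ using Lemma 4.1, add (9), and apply (2). □

**Definition.** The rule $\Gamma$ performs successive trials, beginning at scale $L=1$. If a trial reads any long blocks, the scale is afterwards replaced by the greatest of their heights. Here blocks are taken as read, before any alteration, and $B_0$ counts as read at level 2. When a trial outputs a state, $\Gamma$ walks to that state and stops.

The rule needs to know only $n$, and its random choices can be made with fair coins. After each trial the scale either stays the same or more than doubles. Let $L_r$ be the scale of the $r$th trial, and let $\alpha_r=a(L_r)$. Sums over $r$ extend over the trials actually performed.

**Lemma 4.3** *Given the history up to the adoption of a scale, the expected number of trials at that scale is at most $6$. Moreover, for every $0<\beta\le1$,*

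$$\mathrm E\sum_{r:\ \alpha_r\le\beta}\alpha_r\le18\beta.$$

*Proof.* Call a trial *productive* if it outputs a state or multiplies $a(L)$ by at least $3/2$. Suppose $m=2$. If the scan in Step 2 is interrupted at level $k$, the new scale exceeds $kL$. So the trial can be unproductive only if this happens at a level with $a(kL)<3\alpha/2$. By the right inequality in (7), the $q_k$ for these levels sum to at most $1/2$. Thus every trial is productive with conditional probability at least $1/6$.

The first assertion follows. Likewise, for each $j\ge0$, the expected number of trials with $(2/3)^{j+1}\beta<\alpha_r\le(2/3)^j\beta$ is at most $6$. Summing over $j$ gives the second. □

**Theorem 4.4** *The rule $\Gamma$ is universal.*

*Proof.* Since $\alpha_r\ge\pi_s>0$, Lemma 4.3 with $\beta=1$ shows that the number of trials is almost surely finite. By Theorem 4.2, given the past and given that the present trial has an output, that output has distribution $\pi$. □

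## 5 The Last Excursion

An interrupted scan throws away its progress toward covering $S$. We must show that little progress is lost on average. The danger is that long blocks may be the very ones that reach the least accessible states. To control this, we study the excursion that completes a cover.

Treating excursions as independent random subsets in covering problems is an idea found in Aldous [1]. Exchangeability of the excursions from a fixed state, which we use below, is also used by Holmes and Peres [5] in their study of multiple-cover times.

**Lemma 5.1** *Let $\emptyset\ne V\subseteq S\setminus\{s\}$, and let $R^*$ be the length of the excursion during which the chain finishes visiting $V$. Then $\mathrm E(R^*)^2\le49D^2$.*

*Proof.* Let $T$ be the first time by which all of $V$ has been visited. For $x\ne s$, let $N_x$ be the number of visits to $x$ in the excursion containing time $T$. Then $R^*=1+\sum_{x\ne s}N_x$.

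Fix $x$. Let $Z_1,Z_2,\dots$ be the numbers of visits to $x$ in the successive excursions that visit $x$. They are independent and geometric with mean $G_x$, so $\mathrm EZ_1^2\le2G_x^2$. By the strong Markov property, the number of visits counted by $N_x$ at or after time $T$ is stochastically dominated by $Z_1$.

For the earlier visits, let $t_1<t_2<\cdots$ be all the times at which the chain is at $x$, and let $J$ be the number of them before $T$. The walks between consecutive visits are independent, identically distributed *loops*. For $j\ge1$, the event $J=j$ says that $V$ is covered by time $t_{j+1}$ but not by time $t_j$. This event is invariant under permutations of the first $j-1$ loops.

Suppose $J\ge1$. Those of the first $J-1$ loops that visit $s$ divide $t_1,\dots,t_J$ into some number $\ell$ of consecutive nonempty groups. Let $Y$ be the size of the last group, and put $Y=0$ if $J=0$. At most $Y$ of the visits counted by $N_x$ precede $T$.

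By the invariance just noted, given $J$ and $\ell$ the group sizes form a uniformly random composition of $J$ into $\ell$ parts. There are $\binom{J-1}{\ell-1}$ such compositions, and the sum of $\binom{Y+1}2$ over them is $\binom{J+1}{\ell+1}$. Since $J\ge\ell$,

$$\mathrm E[Y^2\mid J,\ell]\le\frac{2J(J+1)}{\ell(\ell+1)}\le2\Bigl(\frac J\ell\Bigr)^2.$$

Also $J\le Z_1+\dots+Z_\ell$. The averages $(Z_1+\dots+Z_u)/u$ form a reversed martingale, so Doob's $L^2$ maximal inequality gives

$$\mathrm EY^2\le2\,\mathrm E\sup_{u\ge1}\Bigl(\frac{Z_1+\dots+Z_u}{u}\Bigr)^2\le8\,\mathrm EZ_1^2\le16G_x^2.$$

Hence $(\mathrm EN_x^2)^{1/2}\le(4+\sqrt2)G_x$. By Minkowski's inequality and (1),

$$\bigl(\mathrm E(R^*)^2\bigr)^{1/2}\le1+(4+\sqrt2)D\le7D. \qquad\square$$

Fix the scale again. For $V\subseteq S\setminus\{s\}$, let $g(V)$ be the expected number of blocks needed to visit all of $V$, with $g(\emptyset)=0$. By Wald's identity, $\mu g(V)$ is the expected time at which the last of these blocks ends. Once $V$ is covered, it takes at most $D$ expected steps to finish the excursion and at most $\mu$ more to finish the block. Thus

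$$\mu\,g(S\setminus\{s\})\le\mathrm{Cov}(s)+D+\mu,\qquad\mu\,g(\{i\})\le H(s,i)+D+\mu. \tag{10}$$

Write $V\setminus B$ for the set of states of $V$ not visited by the block $B$. The *gain* of $B$ relative to $V$ is $\Delta=g(V)-g(V\setminus B)\ge0$.

**Lemma 5.2** *For nonempty $V$ and a fresh block $B$, we have $\mathrm E\Delta=1$ and, for $k\ge2$,*

$$\mathrm E[\Delta;\ B\text{ is $k$-long}]\le q_k+\frac{49D^2}{(kL)^2}.$$

*Proof.* Let $B_1,B_2,\dots$ be further independent blocks. Writing both values of $g$ as sums of tail probabilities, we get

$$\Delta=\sum_{u\ge0}\Pr\bigl(B_1,\dots,B_u\text{ do not cover }V,\text{ but }B_1,\dots,B_u,B\text{ do}\ \big|\ B\bigr).$$

After taking expectations we may replace $B$ by $B_{u+1}$ in the $u$th term. This shows that $\mathrm E\Delta=1$. It also shows that $\mathrm E[\Delta;\ B\text{ is $k$-long}]$ is the probability that the block completing a cover of $V$ is $k$-long.

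If the excursion of Lemma 5.1 is terminal, that block has height $R^*$. If not, its height is distributed as that of a fresh block. So the probability is at most $\Pr(R^*>kL)+q_k$, and Lemma 5.1 applies. □

## 6 The Mean Length

We first consider one trial at scale $L$. Each of its five steps reads at most one block at any given level, and at most one long block in all. The decision to read a block, and the step and level at which it is read, depend only on the past. So in computing an expected sum over the blocks read, we may treat each as a fresh block.

**Lemma 6.1** *The probability $W_k$ that a trial reads a block at level $k$ satisfies*

$$W_k\le4\exp\Bigl(1-\frac{a(kL)}{2\alpha}\Bigr).$$

*Proof.* Let $\xi_j$ indicate that the first block read at level $j$, not counting $B_0$, is long. If there is no such block, let $\xi_j$ be an independent coin with mean $q_j$. Then the $\xi_j$ are independent, with means $q_j$.

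A trial can pass a level with $\xi_j=1$ only if the block in question interrupts the scan of Step 2 or is the block $B$ of Step 3. This happens at most twice. Hence

$$W_k\le\Pr(\xi_2+\dots+\xi_{k-1}\le2)\le4\,\mathrm E\,2^{-(\xi_2+\dots+\xi_{k-1})}=4\prod_{j=2}^{k-1}\Bigl(1-\frac{q_j}2\Bigr).$$

Now use (8). □

Call a level $k\ge2$ *low* if $kL\le2D$, and *high* otherwise. This distinction is used only in the analysis. At a high level $a(kL)>1/2$, by Lemma 2.1. Since $e^{-1/(4\alpha)}=O(\alpha^3)$, Lemma 6.1 and (8) give

$$W_k=O(\alpha^3)\quad\text{and}\quad\prod_{j=2}^{k-1}(1-q_j)^{1/2}=O(\alpha^3)\qquad\text{for high }k. \tag{11}$$

**Lemma 6.2** *Let $\theta$ be the probability that a trial at scale $L$ has an output.*

*(a) The expected number of steps in blocks read at high levels is at most*

$$\theta\,\mathrm{Cov}(s)+O\bigl(L+(\alpha+\theta)D\bigr).$$

*(b) The expected sum of the heights of the long blocks read at high levels is $O(\alpha D)$.*

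*Proof.* (a) We bound the expected number of blocks and multiply by $\mu$. Let $k_0$ be the least high level.

*Steps 1 and 4.* These read at most two blocks in all. The trial reads at a high level with probability $W_{k_0}=O(\alpha^3)$, so their contribution is $O(\alpha^3\mu)=O(L)$.

*Step 3.* Let $b_i=1/g(\{i\})$ be the probability that a block visits $i$. Suppose the stem $f\in F_i$ is selected and Step 3 reads a block at level $k$. In the notation of the proof of Theorem 4.2, the donor has probe $f$, and the blocks of $\omega$ at levels $2,\dots,k-1$ are not long and avoid $i$. Summing over $f$ by (2) and (6), we see that this has probability at most

$$\frac{\pi_i}{\alpha}\prod_{j=2}^{k-1}\min(1-q_j,\,1-b_i).$$

Bound each minimum by the geometric mean. For high $k$, (11) shows that the probability is $O(\alpha^2)\,\pi_i(1-b_i/2)^{k-2}$. By (4) and (10), the contribution of Step 3 is therefore

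$$O(\alpha^2)\sum_{i\ne s}\pi_i\frac{\mu}{b_i}=O\bigl(\alpha^2(K+D+\mu)\bigr)=O(L+\alpha D).$$

*Steps 2 and 5.* To each block read in a scan, assign its gain relative to the states other than $s$ that are still missing from the accepted blocks. By Lemma 5.2, the expected number of blocks scanned at high levels equals the expected sum of their gains. We split this sum according to whether the scan is eventually complete or interrupted.

The gains in a complete scan telescope, and total at most $g(S\setminus\{s\})$. A trial has one complete scan if it has an output, and none otherwise. By (4) and (10), the contribution of complete scans is at most

$$\theta\mu\,g(S\setminus\{s\})\le\theta\bigl(\mathrm{Cov}(s)+3D+L\bigr).$$

A block at level $k$ in an interrupted scan is either long itself or followed by a long block in the same scan. Given the block and its past, the second event has probability at most $\sum_{j>k}q_j$. There are at most two scans. So by Lemma 5.2, the expected gain at high levels in interrupted scans is at most

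$$2\sum_{k\ge k_0}W_k\Bigl(\frac{49D^2}{(kL)^2}+\sum_{j\ge k}q_j\Bigr). \tag{12}$$

By (7), Lemma 2.1 and $k\ge2$,

$$\sum_{j\ge k}q_j\le\frac{1-a((k-1)L)}{\alpha}\le\frac{e^{-kL/(4D)}}{\alpha}\le\frac{32D^2}{\alpha(kL)^2}.$$

Since $k_0L>2D$, we also have

$$\sum_{k\ge k_0}\frac{D^2}{(kL)^2}\le\frac{2D^2}{k_0L^2}\le\frac DL.$$

Thus (12) is $O(\alpha^2D/L)$, by (11). Multiplying by $\mu=L/\alpha$ gives $O(\alpha D)$. This proves (a).

(b) For high $k$, (5) gives $\mathrm E[\|B\|;\ B\text{ is $k$-long}]\le(kL+D)q_k\le2kLq_k$. By (7) and Lemma 2.1,

$$\sum_{k\ge2}kLq_k\le\frac1\alpha\sum_{k\ge2}kL\Pr\bigl((k-1)L\le A<kL\bigr)\le\frac{2\,\mathrm EA}{\alpha}\le\frac{4D}{\alpha}.$$

The expected number of blocks read at a high level $k$ is at most $5W_k=O(\alpha^3)$, and (b) follows. □

We can now prove the main result. The low levels are accounted for over all trials together.

**Theorem 6.3** *There is an absolute constant $c$ such that, for every irreducible chain on a known finite number of states and every starting state $s$, the rule $\Gamma$ stops at each state $j$ with probability exactly $\pi_j$, and*

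$$\mathrm E\Gamma\le\mathrm{Cov}(s)+c\,D(s)\le\mathrm{Cov}(s)+2ch.$$

*Proof.* Exactness is Theorem 4.4. Let $\Lambda$ be the sum of the heights of all long blocks read in all trials. We first show that

$$\mathrm E\Lambda=O(D)\qquad\text{and}\qquad\mathrm E\sum_rL_r=O(D). \tag{13}$$

By Lemmas 6.2(b) and 4.3, high levels contribute $O(D)\,\mathrm E\sum_r\alpha_r=O(D)$ to $\mathrm E\Lambda$.

For the low levels, put $d=\lceil2D\rceil$. If $k$ is low, then $kL\le d$, and (5) gives $\mathrm E(\|B\|-d)^+\le d\Pr(\|B\|>d)$. Hence

$$\mathrm E[\|B\|;\ B\text{ is $k$-long}]\le2\,\mathrm E[\min(\|B\|,d);\ B\text{ is $k$-long}].$$

It therefore suffices to bound the sum of the heights truncated at $d$. Consider the trials that read a long block at a low level. Each has scale at most $D$. Each reads at most five long blocks, none higher than the new scale it sets. These new scales at least double from one such trial to the next, and all but the last are at most $D$. So the truncated heights always total at most $5(2D+d)$. This proves the first part of (13).

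Every scale adopted after the first is the height of a different long block. By Lemma 4.3, $\mathrm E\sum_rL_r\le6(1+\mathrm E\Lambda)$, which proves the second part.

Now we count steps at high levels. Let $\theta_r$ be the conditional probability, given the past, that trial $r$ has an output. Exactly one trial has an output, so $\mathrm E\sum_r\theta_r=1$. By Lemma 6.2(a), Lemma 4.3 and (13), the expected number of steps at high levels in all trials is at most

$$\mathrm{Cov}(s)+O\Bigl(\mathrm E\sum_rL_r+D\,\mathrm E\sum_r(\alpha_r+\theta_r)\Bigr)=\mathrm{Cov}(s)+O(D).$$

Next we count steps at low levels. In a block read at level $k$, steps beyond the first $kL$ of an excursion occur only in the terminal excursion of a long block. Over the whole run they number at most $\Lambda$. By (3), the other steps of such a block have expected number $Lx_k$, where $x_k=a(kL)/\alpha$. By Lemma 6.1 and the bound $xe^{-x/2}=O(1/x)$, their expected number in one trial is at most

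$$\sum_{k\text{ low}}5W_kLx_k=O\Bigl(\sum_{k\text{ low}}\frac{L\alpha}{a(kL)}\Bigr)=O\Bigl(\sum_{L<t\le2D}\frac{\alpha}{a(t)}\Bigr).$$

In the last step we compared the $k$th term with the $L$ integers $t$ in $((k-1)L,kL]$. Now sum over the trials. Since $L_r<t$ implies $\alpha_r\le a(t)$, Lemma 4.3 with $\beta=a(t)$ gives

$$\sum_{1\le t\le2D}\frac1{a(t)}\,\mathrm E\sum_{r:\ L_r<t}\alpha_r\le36D.$$

Thus the low levels take $O(D)$ expected steps in all.

Finally, the last trial ends at $s$ and its output has distribution $\pi$. Walking to the output takes $K\le D$ expected steps. □

If the starting state is itself chosen from $\pi$, the additive term averages to $2cK$. In this case the excess over the cover time is within a constant factor of the mean length of the "naive" rule of [6], which is told $\pi$ in advance.

## 7 Lower Bounds

The first assertion below is due to Lovász and Winkler [6, Proposition 8.2]. We include a short proof.

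**Proposition 7.1** *A universal rule $\Gamma'$ almost surely visits every state before stopping. If $\lambda$ is the distribution of the last state to be discovered from $s$, then*

$$\mathrm E\Gamma'\ge\mathrm{Cov}(s)+\max_j\bigl(H(\lambda,j)-H(\pi,j)\bigr).$$

*Proof.* Suppose that for some $M$ the rule stops without visiting $x$ with probability $\delta>0$. Alter the chain so that from $x$ it makes its usual transition with probability $\varepsilon$, and otherwise stays put. The new chain is irreducible, and the rule still stops without visiting $x$ with probability $\delta$. But the stationary probability of $x$ tends to $1$ as $\varepsilon\to0$, a contradiction.

Let $T\le\Gamma'$ be the time at which the last state is discovered. The first visit to $j$ from time $T$ on comes no later than the first from time $\Gamma'$ on. Taking expectations gives $\mathrm{Cov}(s)+H(\lambda,j)\le\mathrm E\Gamma'+H(\pi,j)$. □

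By [6, Theorem 5.2], the maximum here is the access time from $\lambda$ to $\pi$.

**Corollary 7.2** *Along any sequence of finite irreducible chains with $h=o(t_{\rm cov})$, and from any starting states, $\mathrm E\Gamma=(1+o(1))\,t_{\rm cov}$. Every universal rule has mean length at least $(1-o(1))\,t_{\rm cov}$.*

*Proof.* Since $\mathrm{Cov}(x)\le H(x,s)+\mathrm{Cov}(s)$ for every $x$, we have $t_{\rm cov}-h\le\mathrm{Cov}(s)\le t_{\rm cov}$. Apply Theorem 6.3 and Proposition 7.1. □

For example, if the unknown chain happens to be the random walk on the complete graph, then $\Gamma$ takes $n\ln n+O(n)$ expected steps. The additive term cannot be improved in general, even when it is of smaller order than the main term.

**Theorem 7.3** *For every $n\ge3$ there are a reversible $n$-state chain with $h=3n-4$ and a starting state $s$ with $\mathrm{Cov}(s)\ge n\ln n$ such that every universal rule satisfies*

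$$\mathrm E\Gamma'\ge\mathrm{Cov}(s)+h/6-1.$$

*Proof.* Let $S=\{1,\dots,n\}$ and $s=1$. At any state other than $n$, the chain draws its next state uniformly from $S$. At state $n$ it does so with probability $1/(n-1)$, and otherwise stays put. This chain is reversible, with $\pi_n=1/2$ and $\pi_i=1/(2n-2)$ for $i\ne n$.

Before a given state is drawn, each other state is drawn once on average. So for distinct $i,j\ne n$,

$$H(i,n)=n,\qquad H(i,j)=2n-2,\qquad H(n,j)=3n-4.$$

The coupon collector's formula gives $\mathrm{Cov}(s)\ge n\sum_{k=1}^{n-1}1/k\ge n\ln n$. By symmetry of the draws, $\lambda$ is uniform on $\{2,\dots,n\}$. Hence

$$H(\lambda,n)-H(\pi,n)=\frac{n(n-2)}{n-1}-\frac n2\ge\frac{n-3}2\ge\frac h6-1,$$

and Proposition 7.1 completes the proof. □

Our additive term $D(s)=K+H(\pi,s)$ includes the time to return to the starting state, because the rule is built from excursions. We do not know whether some universal rule has mean length $\mathrm{Cov}(s)+O(K)$ from every start.
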